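# Sharp Limits on Parameter Selection for Error-Bounded Matrix-Vector Products in a Data-Access Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantized dot product qdot inspects every component before deciding which products to skip, and this inspection costs more than the exact kernel. Its authors leave open how to balance effectiveness against efficiency, in particular for matrix-vector products. We determine the best balance in a model that counts data and not arithmetic. A fixed matrix with $N$ entries has a precomputed index of $r$ bits. The kernel must meet a componentwise tolerance $\varepsilon\le 1/10$ on every vector. It may read only $t$ entries whenever $K$ products would suffice at the tighter tolerance $\varepsilon/C$. For dense $n\times n$ matrices with $b$-bit exponents and $bn\le K\le N/102$, we prove that the least value of $r+t$ is $\Theta(\sqrt{NK}+N/C)$ among deterministic kernels that skip or quantize products and whose index certifies each row separately. The upper bound holds for every sparsity pattern. The first term remains necessary with randomization and an unrestricted index. The second remains necessary when the output is formed in an arbitrary way.

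## 1. Introduction

An approximate kernel is useful in an error-sensitive application only if its parameters can be chosen safely and cheaply. Diffenderfer, Osei-Kuffuor, and Menon [7] separate these two demands. A parameter selection rule is *effective* if it makes full use of the error tolerance, and *efficient* if it is cheap compared with the original kernel. Their kernel qdot bins the terms of a dot product by exponent and then quantizes or perforates (skips) each bin. It is effective, but its measured efficiency is about $1/40$. They expect that one quality must be traded for the other, and name a balanced matrix-vector kernel as a goal for future work.

Matrix-vector products offer a real opportunity, since work done once on the matrix can serve many vectors. Graillat, Jézéquel, Mary, and Molina [9] assign precisions to matrix entries by magnitude. A fixed assignment gives a normwise bound, while their componentwise bound requires an assignment that depends on the vector. Integral screening [10] skips entries using precomputed upper bounds in product form. Sampling [6] gives estimates that hold with high probability. Query-dependent reading within a single quantized vector is studied in [1].

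The closest results concern systematic data structures [8], which keep the input unchanged and store an index beside it. For Boolean matrix-vector products, Larsen and Williams [12] use stored queries as certificates to obtain $\tilde O(n^{7/4})$ index bits and reads. Chakraborty, Kamma, and Larsen [4] reduce both to $\tilde O(n^{3/2})$ with a randomized algorithm. They also prove that $r$ bits and $t$ reads require $rt=\Omega(n^3)$ for $n\le r\le n^2/4$. A Boolean product only asks whether each row contains a nonzero term. An error-bounded kernel has to certify that the *sum* of many unread terms is small.

In this paper, we determine the cost of that certificate. Suppose that $K$ of the $N$ products suffice at a tolerance $C$ times tighter than the one requested. We prove three results.

1. For every matrix and sparsity pattern, a deterministic kernel attains $r+t=O(\sqrt{NK}+N/C)$, provided $K\ge bn$, where $b$ is the number of exponent bits.
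2. For every pattern and $n\le K\le N/102$, kernels that skip or quantize products need $r+t=\Omega(\sqrt{NK})$, even if they are randomized.
3. For dense matrices and $K\ge 3n$, deterministic kernels of any kind need $r+t=\Omega(N/C)$ if their index certifies each row separately.

Where all three apply, an ideal saving of $\sigma=N/K$ becomes an actual saving in data of $\Theta(\min\{\sqrt\sigma,C\})$. In particular, a kernel that competes with optimal perforation to within a constant factor in tolerance saves only a constant factor in the worst case. This confirms the trade-off anticipated in [7].

The construction combines the stored queries of [12] with a tool from social choice, the stable lotteries of Cheng, Jiang, Munagala, and Wang [5] and their rounding by Jiang, Munagala, and Wang [11]. The first lower bound adapts the hard instances of [4] to general $K$ and general patterns. The second uses concentration of measure in the manner of deterministic lower bounds for nearest neighbor search [13].

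Section 2 defines the model. Section 3 constructs the kernel. Section 4 proves the lower bounds and combines them with the construction.

### 1.1. Notation

We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$, and we take absolute values of matrices and vectors entrywise. Throughout, $n\ge2$ and $0<\varepsilon\le 1/10$. All asymptotic constants are absolute.

Inputs come from a finite floating-point format with $b$ exponent bits. This means that $\lfloor\log_2|y|\rfloor$ lies in a range of $2^b$ consecutive integers for all nonzero $y$ in the format. We assume that the format contains $0$ and the powers of two in $[1,n/\varepsilon]$. Hence $b\ge3$ and $2^b\ge\log_2 n$. As in the analysis of [7], accumulation is exact.

A *pattern* is a known set $E\subseteq[n]^2$ of $N$ positions, outside which the matrix $A$ is zero. The *dense* pattern is $[n]^2$. Given a vector $\boldsymbol x$, we put $\rho_i=(|A||\boldsymbol x|)_i$.

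## 2. Error Bounded Kernels with an Index

We seek an output $\hat{\boldsymbol z}$ satisfying

$$
|\hat z_i-(A\boldsymbol x)_i|\le\varepsilon\rho_i\qquad\text{for all } i\in[n]. \tag{2.1}
$$

For nonnegative data this is the relative error bound of [7], imposed on each row.

Call $S\subseteq E$ *$\delta$-admissible* for $(A,\boldsymbol x)$ if

$$
\sum_{j:\,(i,j)\in E\setminus S}|a_{ij}x_j|\le\delta\rho_i\qquad\text{for all } i\in[n].
$$

Let $\kappa_\delta(A,\boldsymbol x)$ be the least size of such a set. Any rule that, like qdot, bounds the perforation error by the magnitudes of the skipped products must keep at least $\kappa_\delta$ products to certify tolerance $\delta$. Thus $\kappa_\delta$ plays the role of the approximation potential in [7].

**Definition 2.1.** Let $K\in[N]$ and $C\ge1$. A vector $\boldsymbol x$ is **easy** for $A$ if $\kappa_{\varepsilon/C}(A,\boldsymbol x)\le K$. A **$(K,C,r,t)$-kernel** consists of an index map $A\mapsto\iota(A)\in\{0,1\}^r$ and an algorithm. The algorithm receives $\iota(A)$ and $\boldsymbol x$, reads entries of $A$ adaptively, and returns $\hat{\boldsymbol z}$. For every $A$ with pattern $E$, it must satisfy (2.1) for all $\boldsymbol x$ and read at most $t$ entries for all easy $\boldsymbol x$.

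The kernel is **randomized** if the index map and the algorithm share random bits, and (2.1) is required only with probability $2/3$ for each $(A,\boldsymbol x)$.

The kernel is **perforating** if each $\hat z_i$ is a sum of products $a_{ij}x_j$ over distinct positions that it has read. The factors and products may be quantized, provided $0$ and $1$ are represented exactly.

The kernel is **row-wise** if it is deterministic and has the following property. Suppose $\iota(A)=\iota(A')$, and let $A''$ be $A$ with one row replaced by the same row of $A'$. Then the algorithm, run on $A''$ with the index $\iota(A)$, still satisfies (2.1) for all $\boldsymbol x$.

The *slack* $C$ measures lost effectiveness, since the kernel competes only with perforations that are $C$ times more accurate than requested. The *data volume* $r+t$ measures efficiency. It is the relevant cost when the index must be held in fast memory or streamed, and entries are slow to fetch or evaluate. Any re-encoded copy of the matrix counts as part of the index. Arithmetic is free, so an algorithm is a decision tree for each index string and vector.

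The row-wise condition allows shared data chosen with full knowledge of $A$, together with a summary of each row computed from that row and the shared data. It asks that the error bound rely only on the summaries being correct. Examples include blockwise maximum exponents, exponent histograms, a product $AG$ with a stored matrix $G$, and a low-rank approximation with the norm of each residual row. A kernel whose guarantee rests on column checksums need not be row-wise.

## 3. A Screened Matrix-Vector Kernel

Our index records successful perforations for a few reference vectors. Each one bounds a weighted sum of the entries it skipped. For a new vector, we skip the entries already covered by one of these bounds. We first describe this computation and then choose the references.

### 3.1. Computation Phase

**Definition 3.1.** A **reference** for $A$ is a triple $(\boldsymbol v,\boldsymbol w,F)$, with $\boldsymbol v,\boldsymbol w\in[0,\infty)^n$ and $F\subseteq E$, such that

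$$
\sum_{j:\,(i,j)\in E\setminus F}|a_{ij}|v_j\le w_i\qquad\text{for all } i\in[n]. \tag{3.1}
$$

Its **ratio** at $(i,j)\in E$ is $w_i/v_j$ if $(i,j)\notin F$ and $v_j>0$, and is $\infty$ otherwise. Given $M\ge1$ references, let $U_{ij}$ be the least of their ratios at $(i,j)$. When $x_j\ne0$, the **score** of $(i,j)$ is $U_{ij}|x_j|$.

**Lemma 3.2.** *For $0\le\lambda<\infty$, the products in row $i$ with score at most $\lambda$ have total magnitude at most $M\lambda$.*

*Proof.* Assign each such position to a reference attaining $U_{ij}$, and consider the positions assigned to $(\boldsymbol v,\boldsymbol w,F)$. They lie outside $F$ and have $v_j>0$. If $w_i=0$, their entries vanish by (3.1). Otherwise they satisfy $|x_j|\le\lambda v_j/w_i$, so (3.1) bounds their total magnitude by $\lambda$. Summing over the references proves the claim. ∎

The bound depends on the number of references and not on the length of the row. It justifies the stopping rule in Algorithm 3.1.

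> **Algorithm 3.1** (Screened product)
>
> *Inputs:* $M$ references for $A$, a vector $\boldsymbol x$, and a tolerance $\varepsilon$. *Output:* $\hat{\boldsymbol z}$.
>
> For each row $i$, set $\hat\rho\gets0$ and $\hat z_i\gets0$. Visit the positions $(i,j)\in E$ with $x_j\neq0$ in nonincreasing order of score. At each position:
>
> 1. If its score is at most $\varepsilon\hat\rho/M$, finish the row.
> 2. Otherwise read $a_{ij}$, add $a_{ij}x_j$ to $\hat z_i$, and add $|a_{ij}x_j|$ to $\hat\rho$.

**Theorem 3.3.** *Algorithm 3.1 satisfies (2.1) for every $\boldsymbol x$. Every position that it reads in row $i$ has score greater than $\lambda_i=\varepsilon\rho_i/(2M)$.*

*Proof.* When a row is finished, all unread positions with $x_j\ne0$ have score at most $\varepsilon\hat\rho/M$. By Lemma 3.2, the error is at most $\varepsilon\hat\rho\le\varepsilon\rho_i$.

By the same lemma, the positions with score at most $\lambda_i$ have total magnitude at most $\rho_i/2$. If the algorithm reaches the first of them, it has read all positions of larger score, so $\hat\rho\ge\rho_i/2$. Then $\lambda_i\le\varepsilon\hat\rho/M$, and the row is finished before that position is read. ∎

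The proof for row $i$ uses (3.1) only for row $i$. Any kernel that stores references and runs Algorithm 3.1 is therefore row-wise and perforating.

### 3.2. Parameter Selection Phase

Fix $A$ and put $\delta=\varepsilon/C$. Each vector $\boldsymbol x$ has a reference of its own. Let $S(\boldsymbol x)$ be a smallest $\delta$-admissible set. Round $|x_j|$ down to a power of two to obtain $v_j$, and round $\delta\rho_i$ up to a power of two to obtain $w_i$, leaving zeros unchanged. Admissibility shows that $(\boldsymbol v,\boldsymbol w,S(\boldsymbol x))$ satisfies (3.1). We write $u_p(\boldsymbol x)$ for its ratio at the position $p$.

**Lemma 3.4.** *If $C\ge8M$, Algorithm 3.1 reads at most*

$$
\kappa_\delta(A,\boldsymbol x)+\bigl|\{p\in E: u_p(\boldsymbol x)<U_p\}\bigr|
$$

*entries.*

*Proof.* Suppose that $p=(i,j)\notin S(\boldsymbol x)$ is read. Then $x_j\ne0$, and Theorem 3.3 gives

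$$
u_p(\boldsymbol x)|x_j|=w_i\frac{|x_j|}{v_j}\le4\delta\rho_i\le\lambda_i<U_p|x_j|. \qquad\text{∎}
$$

We therefore need a few references that no easy vector improves upon at many positions. Regard positions as voters and easy vectors as candidates, with each voter preferring smaller ratios. The requirement is then a form of committee stability. The next lemma is the stable lottery of [5] in the quantile form used in [11], and we include a proof for completeness. Let $\mathcal X$ be the set of easy vectors. It is finite and contains $\boldsymbol 0$.

**Lemma 3.5.** *For every $V\subseteq E$ and integer $k\ge1$, there are a distribution $\mu$ on $\mathcal X$ and values $\theta_p\in[0,\infty]$, $p\in V$, such that:*

1. *$\mu\{\boldsymbol x:u_p(\boldsymbol x)\le\theta_p\}\ge1/(2k)$ for each $p\in V$;*
2. *each $\boldsymbol x\in\mathcal X$ satisfies $u_p(\boldsymbol x)<\theta_p$ for at most $2|V|/k$ positions $p\in V$.*

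*Proof.* Define

$$
G(\mu,\boldsymbol x)=\sum_{p\in V}\bigl(\mu\{\boldsymbol x':u_p(\boldsymbol x')>u_p(\boldsymbol x)\}\bigr)^k .
$$

Among $k+1$ independent draws from a distribution $\nu$, the first has the strictly smallest value of $u_p$ with probability at most $1/(k+1)$. Hence $\mathbb E_{\boldsymbol x\sim\nu}G(\nu,\boldsymbol x)\le|V|/(k+1)$. The function $\mathbb E_{\boldsymbol x\sim\nu}G(\mu,\boldsymbol x)$ is continuous, convex in $\mu$, and linear in $\nu$. By the minimax theorem [15], a single $\mu$ satisfies $G(\mu,\boldsymbol x)\le|V|/(k+1)$ for all $\boldsymbol x\in\mathcal X$.

Let $\theta_p$ be the least value of $u_p$ for which part 1 holds. If $u_p(\boldsymbol x)<\theta_p$, then $p$ contributes at least $(1-1/(2k))^k\ge1/2$ to $G(\mu,\boldsymbol x)$. This gives part 2. ∎

We now apply the iterated rounding of [11]. Storing each $S(\boldsymbol x)$ exactly would cost an extra logarithmic factor, so we store a hashed superset in the manner of Bloom [2]. The rounding tolerates a false positive rate of one half.

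**Theorem 3.6.** *Let $m\ge1$ be a power of two with $96m\le C$. For every pattern there is a row-wise perforating $(K,C,r,t)$-kernel with*

$$
r=O\bigl(m(K+bn)\bigr),\qquad t\le K+\frac{5N}{m}.
$$

*Proof.* Draw $h:E\to[2K]$ from a universal family [3]. Such a function has an $O(\log n)$-bit description, and two distinct positions collide with probability at most $1/(2K)$. For an easy $\boldsymbol x$, replace $S(\boldsymbol x)$ in its reference by

$$
F=\{p\in E:h(p)\in h(S(\boldsymbol x))\}.
$$

Since $F\supseteq S(\boldsymbol x)$, the result is still a reference. Each $p\notin S(\boldsymbol x)$ lies outside $F$ with probability at least $1/2$. The set $F$ takes $2K+O(\log n)$ bits to store. Each $v_j$ and $w_i$ has $O(2^b+\log n)=O(2^b)$ possible values, so the hashed reference takes $O(K+bn)$ bits.

Put $V_0=E$. In round $g=0,1,\dots,\log_2m$, apply Lemma 3.5 to $V_g$ with $k=m/2^g$. Draw $6k$ independent vectors from $\mu$, and form their hashed references with independent hash functions. Call $p\in V_g$ *settled* if one of these references has ratio at most $\theta_p$ at $p$.

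If $\theta_p=\infty$, then $p$ is always settled. Otherwise each draw has $u_p(\boldsymbol x)\le\theta_p$ with probability at least $1/(2k)$. In that event $p\notin S(\boldsymbol x)$, so hashing preserves the ratio with probability at least $1/2$. Thus $p$ remains unsettled with probability at most

$$
\Bigl(1-\frac1{4k}\Bigr)^{6k}\le e^{-3/2}<\frac14 .
$$

Fix an outcome whose set $V_{g+1}$ of unsettled positions satisfies $|V_{g+1}|\le|V_g|/4$.

The index consists of all $M<12m$ references chosen in this way. Let $\boldsymbol x$ be any easy vector. A position settled in round $g$ has $U_p\le\theta_p$, so part 2 of Lemma 3.5 bounds the number of such positions with $u_p(\boldsymbol x)<U_p$. Adding the positions that are never settled gives

$$
\bigl|\{p:u_p(\boldsymbol x)<U_p\}\bigr|\le\sum_{g\ge0}\frac{2N4^{-g}}{m2^{-g}}+\frac{N}{4m^2}\le\frac{5N}m .
$$

Since $C\ge96m>8M$, Lemma 3.4 gives the bound on $t$. Theorem 3.3 gives the error bound. ∎

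### 3.3. Implementation Details

Theorem 3.6 optimizes over all easy vectors, and we do not claim that its index can be found in polynomial time. When vectors are drawn independently from a fixed distribution, sample vectors can serve as references.

**Theorem 3.7.** *Let $\boldsymbol x^{(1)},\dots,\boldsymbol x^{(m)},\boldsymbol x$ be independent and identically distributed, and let $\delta=\varepsilon/(8m)$. With the unhashed references of the first $m$ vectors, Algorithm 3.1 always satisfies (2.1). Its expected number of reads on $\boldsymbol x$ is at most $\mathbb E\,\kappa_\delta(A,\boldsymbol x)+N/(m+1)$.*

*Proof.* By symmetry, $u_p(\boldsymbol x)<\min_\ell u_p(\boldsymbol x^{(\ell)})$ has probability at most $1/(m+1)$ for each $p$. Apply Theorem 3.3 and Lemma 3.4 with $M=m$ and $C=8m$. ∎

Each of these references takes one pass over the matrix, since a smallest admissible set is found by sorting the products in each row and discarding the smallest ones. The products kept by Algorithm 3.1 can be passed to qdot for quantization, in which case the two errors add. Evaluating the scores directly takes $O(MN)$ operations, so the saving is in access to the matrix and not in operation count.

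## 4. Tightness of the Construction

Theorem 3.6 pays twice for reducing the reads by a factor of order $m$. It stores order $mK$ bits, and it needs slack of order $m$. We prove a lower bound for each cost. All hard instances are nonnegative, so cancellation plays no part.

### 4.1. The Cost of Locating the Large Products

**Lemma 4.1.** *Consider $Z$ disjoint cells of $L$ positions each. Independently in each cell, a uniformly random marked position holds a fair bit, and the other positions hold zero. An algorithm receives $r$ bits that depend arbitrarily on the contents, reads at most $ZL/100$ positions, and guesses the bit of every cell. If the expected number of correct guesses is at least $2Z/3$, then $r\ge Z/16$.*

*Proof.* By averaging, we may fix any random bits used by the algorithm and its advice. We may also assume that no position is read twice. For a fixed $\omega\in\{0,1\}^r$, run the algorithm with advice $\omega$ regardless of the contents, and make it guess if it would exceed its budget. Let $Y_\omega$ be the number of correct guesses.

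For the analysis, reveal after each read whether the position was marked, and let $H$ be the number of marks hit. If a cell has had at most $L/2$ earlier reads, the next read in it hits the mark with conditional probability at most $2/L$. The number $H_1$ of hits by such reads therefore satisfies

$$
\mathbb E\,(4/3)^{H_1}\le\Bigl(1+\frac2{3L}\Bigr)^{ZL/100}\le e^{Z/150}.
$$

At most $Z/50$ cells receive more than $L/2$ reads, so $H\le H_1+Z/50$. Given everything revealed, the bits of the other $Z-H$ cells are independent and fair. Hence

$$
\mathbb E\,2^{Y_\omega}\le\mathbb E\bigl[2^H(3/2)^{Z-H}\bigr]\le(3/2)^Z(4/3)^{Z/50}e^{Z/150}\le2^{0.603Z}.
$$

The number $Y$ of correct guesses with the true advice equals one of the $Y_\omega$. Jensen's inequality gives

$$
2^{2Z/3}\le\mathbb E\,2^Y\le\sum_\omega\mathbb E\,2^{Y_\omega}\le2^{r+0.603Z},
$$

and $2/3-0.603>1/16$. ∎

**Theorem 4.2.** *Let $n\le K\le t\le N/102$ and $C\ge1$. A $(K,C,r,t)$-kernel, possibly randomized, satisfies*

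$$
rt\ge\frac{NK}{3264}
$$

*in each of the following cases:*

*(a) the pattern is arbitrary and the kernel is perforating;*

*(b) the pattern is dense, the kernel is arbitrary, and $K=kn$ for an integer $k\le\log_2(1/\varepsilon)-1$.*

*Proof.* Put $L=\lceil100t/K\rceil$, so that $KL\le101t$. Group consecutive columns into blocks, closing a block as soon as it contains at least $KL$ positions of $E$. Each closed block, and the remainder, has fewer than $KL+n\le102t$ positions. The number $q$ of closed blocks therefore satisfies

$$
q\ge\Bigl\lfloor\frac N{102t}\Bigr\rfloor\ge\frac N{204t}.
$$

Choose $K$ disjoint cells of $L$ positions in each closed block. Fill these $Z=qK$ cells as in Lemma 4.1, and set all other entries to zero. We run the kernel on one vector supported on each block. Each run has at most $K$ nonzero products, so its vector is easy. The runs make at most $qt\le ZL/100$ reads in total.

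In case (a), use the indicator vector of the block. Guess that the bit of a cell is one exactly when a one has been read in it. A perforating run that satisfies (2.1) must read at least $9/10$ of the ones in its block. The expected number of correct guesses is thus at least

$$
\frac Z2+\frac23\cdot\frac9{10}\cdot\frac Z2>\frac{2Z}3 .
$$

In case (b), each block has $kL$ columns. Split them into $k$ groups of $L$, and let the cells be the intersections of rows with groups. Give the vector the values $1,2,\dots,2^{k-1}$ on the successive groups. Then $(A\boldsymbol x)_i$ is an integer below $2^k$ whose binary digits are the bits of the cells in row $i$ of the block. Under (2.1), the error is less than $\varepsilon2^k\le1/2$, so rounding recovers every bit in the block. The expected number of correct guesses is again at least $2Z/3$.

In both cases, Lemma 4.1 gives $r\ge qK/16\ge NK/(3264t)$. ∎

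### 4.2. The Cost of Certifying the Small Products

In the next construction, the location of the dominant product in each row is known in advance. The whole difficulty lies in proving that the other products are negligible.

**Lemma 4.3.** *If $\mathcal U,\mathcal W\subseteq[L]^s$ each have uniform measure at least $e^{-s/8}$, then some word of $\mathcal U$ agrees with some word of $\mathcal W$ in at least $s/2$ coordinates.*

*Proof.* Let $f$ be the Hamming distance from a uniformly random word to $\mathcal U$. Changing one coordinate changes $f$ by at most one. McDiarmid's inequality [14] therefore gives $\Pr(f\le\mathbb Ef-\lambda)\le e^{-2\lambda^2/s}$ for $\lambda\ge0$. Taking $\lambda=\mathbb Ef$ shows that $\mathbb Ef\le s/4$. The same holds for $\mathcal W$. Some word thus has distances to the two sets that sum to at most $s/2$, and the triangle inequality finishes the proof. ∎

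**Theorem 4.4.** *Let the pattern be dense, $K\ge3n$, and $C\ge1$. Every row-wise $(K,C,r,t)$-kernel, whether or not it is perforating, satisfies*

$$
r+t\ge\frac{n^2}{13600\,C}.
$$

*Proof.* Put $L=\lceil32C\rceil\le33C$ and $s=\lfloor(n-1)/L\rfloor$.

Suppose first that $s<100$, so that $n\le3300C$. The all-ones vector is easy for every diagonal matrix with entries in $\{0,1\}$, and (2.1) determines the diagonal from the output. On these matrices the kernel has at most $2^{r+t}$ possible outputs. Hence $r+t\ge n\ge n^2/(3300C)$.

Now let $s\ge100$, so that $n\le(s+1)L\le34Cs$. It suffices to derive a contradiction from $r,t\le ns/400$.

*Step 1: the inputs.* Divide the first $sL$ columns into $s$ groups of $L$. A word in $[L]^s$ describes a row or vector with a single one in each group. Choose a power of two $D$ with

$$
s/16<\varepsilon D\le s/8 .
$$

It lies in $[1,n/\varepsilon]$. Let $\mathcal F$ be the family of matrices whose rows are given by words, with $D$ in the last column and zeros elsewhere. We use vectors given by words, with $1$ in the last coordinate and zeros elsewhere. Then

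$$
(A\boldsymbol x)_i=\rho_i=D+Y_i,
$$

where $Y_i$ counts the agreements between the words of row $i$ and $\boldsymbol x$.

Fix any $A\in\mathcal F$ and let the word of $\boldsymbol x$ be uniform. Each $Y_i$ is binomial with mean $\eta=s/L$ and variance at most $\eta$. Put $d=\varepsilon D/C$, so that $d\ge2\eta$. The inequality $(y-d)_+\le(y-\eta)^2/(4(d-\eta))$ gives $\mathbb E(Y_i-d)_+\le1/4$. By Markov's inequality, $\sum_i(Y_i-d)_+\le n$ with probability at least $3/4$.

For such a vector, keep the last column and $\lceil(Y_i-d)_+\rceil$ unit products in row $i$. This set has at most $3n$ positions. It omits total magnitude at most $d\le(\varepsilon/C)\rho_i$ in row $i$. Thus at least $3/4$ of our vectors are easy for $A$.

*Step 2: a matrix about which the index says little.* Let $\mathcal T$ be the collection of subsets of $[s]$ of size at most $s/100$. Then

$$
|\mathcal T|\le(100e)^{s/100}\le e^{s/16}.
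$$

For $\omega\in\{0,1\}^r$, let $\mathcal V_i(\omega)$ be the set of words that occur as row $i$ of a matrix in $\mathcal F$ with index $\omega$. Call a word $a\in\mathcal V_i(\omega)$ *exposed* for $(i,\omega)$ if, for some $T\in\mathcal T$, the set $\mathcal V_i(\omega)$ has density less than $e^{-s/8}$ in the subcube $\{a':a'_T=a_T\}$.

For fixed $T$, these subcubes partition $[L]^s$, so the words exposed through $T$ have measure at most $e^{-s/8}$. All words exposed for $(i,\omega)$ therefore have measure at most $e^{-s/16}$.

The rows of a uniform member of $\mathcal F$ are independent. The probability that at least $n/2$ of them are exposed for a common $\omega$ is at most

$$
2^r\,2^n\,e^{-ns/32}<1,
$$

because $r+n\le ns/80$. We may thus fix $A\in\mathcal F$ for which more than $n/2$ rows are unexposed for $\omega=\iota(A)$.

*Step 3: many vectors with the same reads in one row.* Call a row *light* for $\boldsymbol x$ if the run on $(A,\boldsymbol x)$ reads at most $s/100$ of its entries. For an easy vector, at most $100t/s\le n/4$ rows fail to be light. Hence at least half of the unexposed rows are light. By averaging, some unexposed row $i$ is light for at least $3/8$ of all our vectors.

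Markov's inequality gives $\Pr(Y_i>s/8)\le8/L\le1/4$. For at least $1/8$ of the vectors, row $i$ is therefore light and $Y_i\le s/8$. Classify these vectors by the set of column groups in which row $i$ is read. Some $T\in\mathcal T$ has a class $\mathcal W$ of measure at least $e^{-s/16}/8\ge e^{-s/8}$.

*Step 4: an undetected change of that row.* Let $a$ be the word of row $i$, and put

$$
\mathcal V'=\{a'\in\mathcal V_i(\omega):a'_T=a_T\}.
$$

Let $\mathcal U$ consist of the words that coincide outside $T$ with a member of $\mathcal V'$. Since $a$ is unexposed, $\mathcal U$ has measure at least $e^{-s/8}$. By Lemma 4.3, there are $a'\in\mathcal V'$ and $\boldsymbol x\in\mathcal W$ whose number $Y'$ of agreements satisfies

$$
Y'\ge s/2-|T|\ge0.49s .
$$

Replace row $i$ of $A$ by $a'$. This changes only entries of row $i$ in groups outside $T$, and the run on $(A,\boldsymbol x)$ reads none of them. With index $\omega$, the algorithm returns the same $\hat z_i$ for both matrices. Since the kernel is row-wise, (2.1) holds for both. Using $Y_i\le s/8$ and $Y'\le s$, we obtain

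$$
0.365s\le Y'-Y_i\le\varepsilon(2D+Y_i+Y')\le\frac s4+\frac1{10}\cdot\frac{9s}8=0.3625s,
$$

which is a contradiction. ∎

### 4.3. The Optimal Balance

**Theorem 4.5.** *Let $bn\le K\le N/102$ and $C\ge1$.*

*(a) For the dense pattern, the least value of $r+t$ over row-wise perforating $(K,C,r,t)$-kernels is*

$$
\Theta\Bigl(\sqrt{NK}+\frac NC\Bigr).
$$

*If $K\le n(\log_2(1/\varepsilon)-1)$, the same holds over all row-wise kernels.*

*(b) For every pattern and $C\ge\sqrt{N/K}$, the least value of $r+t$ over all perforating kernels, including randomized ones, is $\Theta(\sqrt{NK})$.*

*(c) For every pattern, $2K\le t\le N/102$, and $C\ge1920N/t$, the least $r$ over all perforating kernels with $t$ reads, including randomized ones, is $\Theta(NK/t)$.*

*Proof.* We begin with the upper bounds in (a) and (b). If $C<96$, read the whole matrix. Otherwise apply Theorem 3.6 with the largest power of two $m\le\min\{C/96,\sqrt{N/K}\}$. In either case $r+t=O(\sqrt{NK}+N/C)$. For (c), take the power of two $m\in[10N/t,20N/t)$. Then $96m\le C$, the reads number at most $K+t/2\le t$, and $r=O(NK/t)$.

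The lower bound in (c) is Theorem 4.2(a). For the others, put $t'=\max\{t,K\}$ and note that the kernel is also a $(K,C,r,t')$-kernel. If $t'>N/102$, then $t>N/102$. Otherwise Theorem 4.2(a) gives $rt'\ge NK/3264$, so either $rt\ge NK/3264$ or $r\ge N/3264$. Each alternative implies $r+t=\Omega(\sqrt{NK})$. For the last sentence of (a), replace $K$ by $n\lfloor K/n\rfloor\ge K/2$ and use Theorem 4.2(b) in the same way. Finally, $K\ge bn\ge3n$, so Theorem 4.4 supplies the term $N/C$ in (a). ∎

## 5. Conclusion

We determined how far precomputation can reduce the data needed by a qdot-type matrix-vector kernel. For dense matrices and row-wise perforating kernels, in the range of Theorem 4.5, the best ratio $N/(r+t)$ is $\Theta(\min\{\sqrt{N/K},C\})$. The square root is the cost of locating the products that matter. The slack is the cost of proving that the others do not. These limits apply in particular to blocked selection, which [7] proposes as a next step, whenever it relies on stored summaries of blocks within each row.

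We have not optimized the constants, and the results do not assert a gain in running time. Theorem 4.4 makes no claim about randomized kernels or about indexes whose guarantee couples different rows. Whether such coupling allows a deterministic kernel to beat $N/C$ is left open, as is an efficient construction of the index in Theorem 3.6.

## References

[1] K. Balasubramanian, S. Bhandari, and S. P. Kasiviswanathan, *Query-dependent reading for quantized inner-product estimation: A minimax separation*, arXiv:2610.24890, 2026.

[2] B. H. Bloom, *Space/time trade-offs in hash coding with allowable errors*, Comm. ACM, 13 (1970).

[3] J. L. Carter and M. N. Wegman, *Universal classes of hash functions*, J. Comput. System Sci., 18 (1979).

[4] D. Chakraborty, L. Kamma, and K. G. Larsen, *Tight cell probe bounds for succinct Boolean matrix-vector multiplication*, in Proc. STOC, 2018; arXiv:1711.04467.

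[5] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang, *Group fairness in committee selection*, in Proc. ACM EC, 2019.

[6] E. Cohen and D. D. Lewis, *Approximating matrix multiplication for pattern recognition tasks*, J. Algorithms, 30 (1999).

[7] J. Diffenderfer, D. Osei-Kuffuor, and H. Menon, *Qdot: Quantized dot product kernel for approximate high performance computing*, arXiv:2105.00115, 2021. Journal version: *A framework for error-bounded approximate computing, with an application to dot products*, SIAM J. Sci. Comput., 44 (2022).

[8] A. Gál and P. B. Miltersen, *The cell probe complexity of succinct data structures*, Theoret. Comput. Sci., 379 (2007).

[9] S. Graillat, F. Jézéquel, T. Mary, and R. Molina, *Adaptive precision sparse matrix–vector product and its application to Krylov solvers*, SIAM J. Sci. Comput., 46 (2024).

[10] M. Häser and R. Ahlrichs, *Improvements on the direct SCF method*, J. Comput. Chem., 10 (1989).

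[11] Z. Jiang, K. Munagala, and K. Wang, *Approximately stable committee selection*, in Proc. STOC, 2020; arXiv:1910.14008.

[12] K. G. Larsen and R. Williams, *Faster online matrix-vector multiplication*, in Proc. SODA, 2017; arXiv:1605.01695.

[13] D. Liu, *A strong lower bound for approximate nearest neighbor searching*, Inform. Process. Lett., 92 (2004).

[14] C. McDiarmid, *On the method of bounded differences*, in Surveys in Combinatorics, Cambridge University Press, 1989.

[15] M. Sion, *On general minimax theorems*, Pacific J. Math., 8 (1958).
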